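# Approximating All Spectral Penalties at Once in Multi-Task Learning with Comparable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) often shares information through a non-convex penalty on the singular values of the weight matrix, such as the capped trace norm. We study how well these objectives can be minimized in polynomial time. We assume that the covariance matrices of the tasks lie within a factor $\kappa$ of a common matrix, which may be arbitrarily ill-conditioned. The labels are arbitrary. Given upper bounds on all the singular values, our algorithm matches, up to any additive error, the loss of the best matrix obeying them. For every $k$ simultaneously, its spectrum beyond index $Dk$ is weakly majorized by $1+\delta$ times the prescribed spectrum beyond index $k$, where $D=(1+\delta)\kappa+O(\delta^{-2})$. As a consequence, one list of matrices approximately solves the problems for all concave spectral penalties and all unitarily invariant norms, against competitors of bounded norm. For fixed $\delta$, its size is polynomial in the number of tasks, the scale of the problem and the inverse accuracy. For the capped trace norm, the approximation multiplies the threshold by $D$ and the regularization parameter by $1+\delta$. Unless P = NP, the guarantee is optimal up to an absolute constant for every concave penalty.

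## Introduction

Multi-task learning (Caruana 1997) trains related tasks together. A standard way to relate linear tasks is to require a weight matrix of low rank, and the trace norm is the usual convex surrogate (Argyriou, Evgeniou, and Pontil 2008). Since the trace norm also shrinks the large singular values, many non-convex alternatives have been proposed. They include the truncated trace norm (Hu et al. 2013) and the capped trace norm (Sun, Xiang, and Ye 2013).

Han and Zhang (2016) brought the capped trace norm to MTL in their RAMUSA model. Their error bound concerns the optimal solution of a non-convex problem at each stage, while their procedure is a local one. It can miss the optimum by an unbounded factor. On $(w-1)^2+2\min(|w|,\tau)$, every stage returns $w=0$ with value $1$, although $w=1$ has value at most $2\tau$. They also left the choice of the threshold $\tau$ as future work. Both issues lead to one question: which trade-offs between the loss and the whole spectrum can be reached efficiently?

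The main obstacle is correlation among features. For the rank, one can whiten the features, because an invertible transformation preserves rank. For a convex penalty, conditioning does not obstruct optimization. Neither argument applies to the penalties in between.

In this paper, we answer the question for tasks whose covariances are within a factor $\kappa$ of a common matrix. We prescribe a bound on every singular value, solve one convex relaxation, and round it in stages from the top of the spectrum to the bottom. The rounding does not increase the relaxed objective, and it controls all tails of the spectrum at once (Theorem 1). The common covariance does not enter the approximation factors. Enumerating the bounds gives one list of solutions that serves all concave penalties and all their parameter values, against competitors of bounded norm (Theorem 2). For quadratic losses, restricted eigenvalue bounds suffice at the cost of a factor two (Theorem 3). Finally, improving the dependence on $\kappa$ by more than an absolute constant is NP-hard for each concave penalty (Theorem 4).

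## The Spectral Profile Model

Table 1 collects the notation. Task $i$ has data $X_i\in\mathbb R^{n_i\times d}$ and labels $y_i$, and $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$ is the weight matrix.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ | Singular values, continued by zeros |
| $\Vert W\Vert,\ \Vert W\Vert_F,\ \Vert W\Vert_*$ | Spectral, Frobenius and trace norms |
| $\Vert W\Vert_{k^-}$ | Truncated trace norm $\sum_{j>k}\sigma_j(W)$ |
| $\langle A,B\rangle_\Sigma,\ \Vert A\Vert_\Sigma^2$ | $\mathrm{tr}(A^T\Sigma B)$ and $\mathrm{tr}(A^T\Sigma A)$ |
| $\Omega_f(W)$ | $\sum_j f(\sigma_j(W))$ |

Our main example is the square loss $L(W)=\frac1m\sum_i\frac1{n_i}\|y_i-X_iw_i\|_2^2$. Its designs have *heterogeneity* at most $\kappa$ if, for some $\Sigma\succeq0$,

$$\Sigma\preceq \frac{X_i^TX_i}{mn_i}\preceq\kappa\Sigma\qquad\text{for all }i.\tag{1}$$

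Such a $\Sigma$ can be found by semidefinite programming. Tasks that share a design have $\kappa=1$, even if that design is singular.

A *concave penalty* is a non-decreasing concave function $f$ on $[0,\infty)$ with $f(0)=0$. A jump at zero is allowed. Examples are the rank, $\sigma^p$ for $0<p\le1$, SCAD, MCP, and the RAMUSA penalty $\lambda\min(\sigma,\tau)$.

A *profile* is a sequence $s_1\ge\dots\ge s_m\ge0$, continued by zeros. We consider the problem

$$\mathrm{OPT}(s)=\min\{L(W):\sigma_j(W)\le s_j\text{ for all }j\}.\tag{2}$$

Every problem with a monotone spectral regularizer reduces to (2) once the spectrum of its solution is known.

**Definition 1** *A matrix $\hat W$ is $(D,\delta)$-dominated by $s$ if, for all integers $k\ge0$ and $t\ge1$,*

$$\sum_{j=1}^t\sigma_{\lfloor Dk\rfloor+j}(\hat W)\le(1+\delta)\sum_{j=1}^ts_{k+j}.\tag{3}$$

The following lemma shows what this property controls.

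**Lemma 1** *Let $\hat W$ be $(D,\delta)$-dominated by the singular values of $W$.*

*(i) For all $k$, $\sigma_{\lfloor Dk\rfloor+1}(\hat W)\le(1+\delta)\sigma_{k+1}(W)$ and $\|\hat W\|_{\lfloor Dk\rfloor^-}\le(1+\delta)\|W\|_{k^-}$. In particular, $\mathrm{rank}\,\hat W\le D\,\mathrm{rank}\,W$.*

*(ii) Every unitarily invariant norm of $\hat W$ is at most $1+\delta$ times that of $W$.*

*(iii) For every concave penalty, $\Omega_f(\hat W)\le(1+\delta)\sum_jDf(\sigma_j(W)/D)$.*

## The Multi-Stage Algorithm

Fix $\delta\in(0,1]$ and set $\eta=\delta/20$. We cut the indices $1,\dots,m$ into $J=O(\delta^{-1}\log 2m)$ consecutive blocks. Their endpoints are

$$N_0=0,\qquad N_l=\min\{m,\ N_{l-1}+1+\lfloor\eta N_{l-1}\rfloor\}.$$

Block $l$ has size $r_l=N_l-N_{l-1}$ and cap $\tau_l=s_{N_{l-1}+1}$. The algorithm depends on $s$ only through these caps.

Each block receives a matrix variable

$$Z_l=\begin{pmatrix}P_l&C_l^T\\ C_l&Q_l\end{pmatrix}\succeq0,\qquad P_l\in\mathbb R^{m\times m},\quad Q_l\in\mathbb R^{d\times d}.$$

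Let $\mathcal K$ be the set of tuples $Z=(Z_1,\dots,Z_J)$ satisfying

$$\sum_lP_l\preceq I,\qquad\sum_lQ_l\preceq I,\qquad\mathrm{tr}P_l\le r_l,\qquad\mathrm{tr}Q_l\le r_l.$$

Define the linear maps $W(Z)=\sum_l\tau_lC_l$, $P(Z)=\sum_lP_l$ and $S(Z)=\sum_l\tau_l^2\,\mathrm{tr}(\Sigma Q_l)$. Our relaxation is

$$\min_{Z\in\mathcal K}\ L(W(Z))+V(Z),\qquad V(Z)=S(Z)-\|W(Z)\|_\Sigma^2.\tag{4}$$

It is convex because $L-\|\cdot\|_\Sigma^2$ is convex.

A solution has blocks of small trace, and we need blocks of small rank. Sampling the eigenvectors of a block reduces its rank with a small error in spectral norm. These errors could add up over the $J$ blocks. Each stage of Algorithm 1 therefore leaves untouched the directions in which the earlier stages have accumulated a large error. There are few such directions because the earlier blocks have small trace.

For a reference matrix $U$, write $\Lambda_U(Z)=W(Z)+U(I-P(Z))$. This map is affine in $Z$.

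**Algorithm 1** Sparsify$(Z,T,U,G)$

**Input:** $Z\in\mathcal K$ with $P(Z)=I$; $T\ge\eta^{-2}$; a matrix $U$; an objective $G$.
**Output:** $\hat Z$.

Set $\hat Z:=Z$. For $l=1,\dots,J$, do the following.

1. Let $\mathcal B$ be the span of the eigenvectors of $\sum_{l'<l}(\hat Z_{l'}-Z_{l'})$ whose eigenvalues exceed $\eta$ in magnitude. Let $\Pi$ be the orthogonal projection onto $Z_l^{1/2}\mathcal B$.
2. Write $Z_l^{1/2}(I-\Pi)Z_l^{1/2}=\sum_i\mu_iz_iz_i^T$ with $\mu_i>0$ and orthonormal $z_i=(u_i,v_i)\in\mathbb R^m\times\mathbb R^d$. Order the terms by increasing $\omega_i=T(\|u_i\|_2^2+\eta)$.
3. Starting at $0$, lay out consecutive half-open intervals of lengths $\mu_i\omega_i$. Let $\Theta(x)=z_iz_i^T/\omega_i$ on the $i$-th interval, and $\Theta(x)=0$ after the last one.
4. For each integer $a\ge0$ with $a<\sum_i\mu_i\omega_i$ in turn, add $\Theta(x_a)-\int_a^{a+1}\Theta$ to $\hat Z_l$. Choose $x_a\in[a,a+1)$ to minimize the resulting $G(\Lambda_U(\hat Z))$.

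Algorithm 2 uses this procedure twice. The first call finds a reference matrix close to $W(Z)$. The second call samples only the residual from that reference, so that its variance can be charged to $V(Z)$.

**Algorithm 2** Round$(Z,G,\beta)$

**Input:** $Z\in\mathcal K$; an objective $G$; a number $\beta\ge1$.
**Output:** $\hat W$.

1. If $P(Z)\ne I$, distribute $I-P(Z)$ among the $P_l$ in proportion to $r_l-\mathrm{tr}P_l$. Set $\bar W:=W(Z)$.
2. $Z':=\text{Sparsify}(Z,\ \eta^{-2},\ \bar W,\ \|\cdot-\bar W\|_\Sigma^2)$ and $U:=W(Z')P(Z')^{-1}$.
3. $Z'':=\text{Sparsify}(Z,\ (1+\eta)\beta+\eta^{-2},\ U,\ G)$.
4. Return $\hat W:=\Lambda_U(Z'')$.

Step 1 keeps $Z$ in $\mathcal K$ and changes neither $W(Z)$ nor $S(Z)$. The whole method solves (4) to accuracy $\varepsilon$ and returns Round$(Z,L,\kappa)$.

For the complexity, we count real arithmetic operations, eigendecompositions, and evaluations of $L$ and $\nabla L$ at unit cost. Step 4 of Algorithm 1 compares at most $d+m+1$ options for each of $O(Tm)$ unit intervals in total. The set $\mathcal K$ contains a ball of inverse polynomial radius and has polynomial diameter. Thus the ellipsoid method solves (4) in polynomial time (Grötschel, Lovász, and Schrijver 1988).

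## Theoretical Analysis

We first state the guarantee for one profile, then extend it to all penalties and to restricted eigenvalues. We end with the lower bound. All proofs are in the supplementary material.

### Setup

We need no statistical model for the labels, and the loss need not be quadratic.

**Assumption 1** *The loss is differentiable, and we are given $\Sigma\succeq0$ and $\kappa\ge1$ such that, for all $W$ and $\Delta$,*

$$\|\Delta\|_\Sigma^2\le L(W+\Delta)-L(W)-\langle\nabla L(W),\Delta\rangle\le\kappa\|\Delta\|_\Sigma^2.\tag{5}$$

For the square loss, this is condition (1). It excludes tasks whose designs have different row spaces, unless a ridge term is added to the loss. We measure the scale of the problem at radius $M$ by

$$B_M=M\sup_{\|W\|\le2M}\|\nabla L(W)\|_F+M^2\|\Sigma\|.$$

Below, $C_0$ is an absolute constant. The proofs give $C_0=10^5$, which we have not tried to optimize.

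### Approximation Bounds

**Theorem 1** *Suppose Assumption 1 holds. Let $\delta\in(0,1]$, $\varepsilon>0$ and*

$$D=(1+\delta)\kappa+C_0\delta^{-2}.$$

*For every profile $s$, the algorithm returns a matrix $\hat W$ that is $(D,\delta)$-dominated by $s$ and satisfies*

$$L(\hat W)\le\mathrm{OPT}(s)+\varepsilon.$$

*It is deterministic and takes time polynomial in $d,m,\kappa,1/\delta$ and $\log(2+B_{s_1}/\varepsilon)$.*

Theorem 1 has three features. (1) The loss has coefficient one. A multiplicative error would be costly in regression, where noise often makes up most of the loss. (2) One matrix satisfies (3) for all $k$ and $t$, with no factor depending on $d$ or $m$. (3) The spectrum of $\Sigma$ does not enter $D$.

The profile need not be known.

**Theorem 2** *Suppose Assumption 1 holds, let $\delta,\varepsilon,D$ be as in Theorem 1, and let $M>0$. Running the algorithm $(2m+mB_M/\varepsilon)^{O(1/\delta)}$ times gives a list $\mathcal L$ with the following property. For every $W$ with $\|W\|\le M$, some $\hat W\in\mathcal L$ is $(D,\delta)$-dominated by the singular values of $W$ and has $L(\hat W)\le L(W)+\varepsilon$. In particular, for all concave penalties $f$ simultaneously,*

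$$\min_{\hat W\in\mathcal L}\{L(\hat W)+\Omega_f(\hat W)\}\le\inf_{\|W\|\le M}\Big\{L(W)+(1+\delta)\sum_jDf\Big(\frac{\sigma_j(W)}D\Big)\Big\}+\varepsilon.\tag{6}$$

Let $F_{\lambda,\tau}(W)=L(W)+\lambda\sum_j\min(\sigma_j(W),\tau)$ be the RAMUSA objective. Then (6) gives

$$\min_{\hat W\in\mathcal L}F_{\lambda,\tau}(\hat W)\le\min_{\|W\|\le M}F_{(1+\delta)\lambda,\,D\tau}(W)+\varepsilon\qquad\text{for all }\lambda,\tau>0.$$

Tuning $\lambda$, $\tau$, or the form of the penalty thus becomes a selection from one fixed list. For the Schatten penalty $\lambda\sigma^p$, the parameter $\lambda$ is multiplied by $(1+\delta)D^{1-p}$.

The next result covers quadratic losses that are strongly convex only along low-rank directions, as in matrix sensing. It uses the rounding as a separation oracle.

**Theorem 3** *Let $L$ be any convex quadratic, let $s$ have $r$ nonzero entries, let $\delta\in(0,1]$, and set $D=2(1+\delta)\kappa+C_0\delta^{-2}$. Suppose the upper bound in (5) holds when $\mathrm{rank}\,\Delta\le1$, and the lower bound holds when $\mathrm{rank}\,\Delta\le(D+1)r$. Then a deterministic algorithm attains the conclusions and the time bound of Theorem 1 with this $D$.*

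### A Matching Lower Bound

With $\delta=1$, the competitor in (6) pays $O(\kappa)f(\sigma/\kappa)$ for a singular value $\sigma$. This cannot be reduced by more than a constant, even at a single value of $\sigma$.

**Theorem 4** *Let $c=10^{-5}$. Fix $\kappa\ge3$, a nonzero concave penalty $f$, and $\sigma_0>0$. Consider multi-task square losses with rational data that satisfy (1) with $\Sigma$ a multiple of $I$. It is NP-hard to find $\hat W$ such that*

$$L(\hat W)+\Omega_f(\hat W)\le\inf_{\|W\|\le\sigma_0}\{L(W)+c\kappa f(\sigma_0/\kappa)\,\mathrm{rank}\,W\}+1.$$

Theorem 4 rules out every non-decreasing competitor's penalty $g$ with $g(0)=0$ and $g(\sigma_0)\le c\kappa f(\sigma_0/\kappa)$. For RAMUSA, it is NP-hard to guarantee $F_{\lambda,\tau}(\hat W)\le\min F_{\lambda',\tau'}+1$ whenever $\lambda'\tau'\le c\kappa\lambda\tau$. Taking $f$ to be the rank penalty shows that $D>c\kappa$ is necessary in Theorems 1 and 2, unless P = NP.

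## Related Work

Statistical guarantees for non-convex spectral penalties usually assume a low-rank truth and a restricted eigenvalue condition (Han and Zhang 2016; Gui, Han, and Gu 2016; Bi, Pan, and Sun 2017). With a shared design, the rank penalty has a closed-form solution (Bunea, She, and Wegkamp 2011). Chen, Dong, and Chan (2013) keep a closed form by penalizing the singular values of $XW$, and list penalizing $W$ itself as a direction for research. Our bounds concern $W$ and hold for arbitrary labels.

The closest approximation results treat a single rank constraint $r$. Hard thresholding matches the optimal loss with rank $O(\kappa^2r)$ (Jain, Tewari, and Kar 2014). Axiotis and Sviridenko (2022) obtain rank $O(r(\kappa+\log(1/\varepsilon)))$, with $\varepsilon$ relative to the initial gap. Theorems 1 and 3 have no accuracy term in the rank and also control the rest of the spectrum. On the hardness side, weighted low-rank approximation is NP-hard (Gillis and Glineur 2011). Lin, Mirrokni, and Woodruff (2026) rule out a sparsity factor $\kappa^{1-\gamma}$ for sparse least squares under a Small-Set Expansion hypothesis.

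Several ingredients are borrowed. Problem (4) is a multi-block version of the matrix perspective relaxation (Bertsimas, Cory-Wright, and Pauphilet 2023). Paying for sampling variance with strong convexity follows Shalev-Shwartz, Srebro, and Zhang (2010). The reference matrix is a subsampled weighted least-squares fit, as studied by Dolbeault and Chkifa (2023). Freezing the few directions that are at risk is an idea from discrepancy theory (Beck and Fiala 1981). Enumeration of rounded profiles appears in minimum-norm optimization (Chakrabarty and Swamy 2019), and rounding inside the ellipsoid method in Carr et al. (2000). The lower bound follows the dictatorship-test method (Khot et al. 2007) and rests on the 2-to-2 games theorem (Khot, Minzer, and Safra 2018).

## Conclusion and Future Work

For tasks with comparable designs, we showed how to approximate the trade-off between the loss and the whole spectrum. The worst-case price is governed by the heterogeneity of the tasks, and it is tight up to an absolute constant for every concave penalty.

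The results are theoretical: the constants are large, and we have not run experiments. It remains open whether the term $\delta^{-2}$ can be reduced, and what can be achieved for the hinge loss, which violates Assumption 1.

## Supplementary Material

### Proof of Lemma 1

Part (i) is (3) with $t=1$ and $t=m$. Part (ii) follows from (3) with $k=0$ and the Ky Fan dominance theorem.

For (iii), fix $\tau>0$ and let $k$ count the singular values of $W$ above $D\tau$. By (i),

$$\sum_j\min(\sigma_j(\hat W),\tau)\le kD\tau+(1+\delta)\|W\|_{k^-}\le(1+\delta)\sum_jD\min(\sigma_j(W)/D,\tau).$$

On any finite set, a concave penalty agrees with its piecewise linear interpolant, which is a nonnegative combination of functions $\min(\cdot,\tau)$. This proves (iii). ∎

### Analysis of the Rounding

Call $G$ *$\beta$-smooth* if, for every matrix $X$ and every finitely supported random matrix $\Xi$ of rank at most one,

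$$\mathbb E\,G(X+\Xi-\mathbb E\Xi)\le G(X)+\beta\,\mathbb E\|\Xi\|_\Sigma^2.$$

The function $\|\cdot-\bar W\|_\Sigma^2$ is $1$-smooth. Under Assumption 1, $L$ is $\kappa$-smooth.

Let $Z\in\mathcal K$ have $P(Z)=I$, and put $\bar W=W(Z)$. For any $U$, set $E_l=(-U,\ \tau_lI_d)$. Expanding gives

$$\sum_l\mathrm{tr}(\Sigma E_lZ_lE_l^T)=S(Z)-2\langle U,\bar W\rangle_\Sigma+\|U\|_\Sigma^2=V(Z)+\|U-\bar W\|_\Sigma^2.\tag{7}$$

Taking $U=\bar W$ shows that $V(Z)\ge0$.

**Lemma 2** *If $G$ is $\beta$-smooth, Algorithm 1 returns positive semidefinite blocks with the following properties.*

*(a) $\|\sum_l(\hat Z_l-Z_l)\|\le3\eta$.*

*(b) $\mathrm{tr}\hat Z_l\le2r_l+\eta$.*

*(c) $\mathrm{rank}\,\hat Z_l\le(1+2\eta)Tr_l+1+5N_{l-1}/\eta$.*

*(d) $G(\Lambda_U(\hat Z))\le G(\bar W)+\frac\beta T\big(V(Z)+\|U-\bar W\|_\Sigma^2\big)$.*

*Proof.* Since $\int_0^\infty\Theta=\sum_i\mu_iz_iz_i^T$, stage $l$ ends with

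$$\hat Z_l=Z_l^{1/2}\Pi Z_l^{1/2}+\sum_a\Theta(x_a)\succeq0.$$

We will use $\omega_i\ge T\eta\ge1/\eta$.

(a) Let $\xi_i$ count the chosen points in the $i$-th interval. That interval cuts at most two unit intervals, so $|\xi_i-\mu_i\omega_i|\le2$. The $z_i$ are orthonormal, and hence

$$\hat Z_l-Z_l=\sum_i(\xi_i/\omega_i-\mu_i)z_iz_i^T$$

has norm at most $2\eta$. It vanishes on $\mathcal B$, because $(I-\Pi)Z_l^{1/2}$ does.

The previous cumulative error leaves $\mathcal B$ and $\mathcal B^\perp$ invariant, and has norm at most $\eta$ on $\mathcal B^\perp$. The new cumulative error is therefore unchanged on $\mathcal B$ and has norm at most $3\eta$ on $\mathcal B^\perp$. Induction proves (a).

(b) The function $\mathrm{tr}\,\Theta$ is non-increasing. Thus $\sum_a\mathrm{tr}\,\Theta(x_a)\le\mathrm{tr}\,\Theta(0)+\int_0^\infty\mathrm{tr}\,\Theta$, which gives $\mathrm{tr}\hat Z_l\le\mathrm{tr}Z_l+\eta$.

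(c) The number of chosen points is at most

$$1+\sum_i\mu_i\omega_i\le1+T(\mathrm{tr}P_l+\eta\,\mathrm{tr}Z_l)\le1+(1+2\eta)Tr_l.$$

By (b), the previous cumulative error has trace norm at most $\sum_{l'<l}(4r_{l'}+\eta)\le5N_{l-1}$. Hence $\mathrm{rank}\,\Pi\le\dim\mathcal B\le5N_{l-1}/\eta$.

(d) Initially $\Lambda_U(\hat Z)=\bar W$. Suppose $x_a$ were uniform on $[a,a+1)$. The update would add $\Xi_a-\mathbb E\Xi_a$ to $\Lambda_U(\hat Z)$, where $\Xi_a=E_lz_iu_i^T/\omega_i$ on the $i$-th interval and $\Xi_a=0$ after the last one. The best choice of $x_a$ therefore increases $G$ by at most $\beta\,\mathbb E\|\Xi_a\|_\Sigma^2$. Within stage $l$,

$$\sum_a\mathbb E\|\Xi_a\|_\Sigma^2=\sum_i\mu_i\|E_lz_i\|_\Sigma^2\frac{\|u_i\|_2^2}{\omega_i}\le\frac1T\mathrm{tr}(\Sigma E_lZ_lE_l^T).$$

This holds whatever the earlier choices were. Sum over $l$ and apply (7). ∎

**Lemma 3** *If $Z\in\mathcal K$ and $G$ is $\beta$-smooth, the output of Algorithm 2 satisfies*

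$$G(\hat W)\le G(W(Z))+V(Z)$$

*and is $(D,\delta)$-dominated by $s$, with $D=(1+\delta)\beta+11000\,\delta^{-2}$.*

*Proof.* **The objective.** Lemma 2(a) shows that $P(Z')$ and $P(Z'')$ are within $3\eta$ of $I$. Since $U-\bar W=(\Lambda_{\bar W}(Z')-\bar W)P(Z')^{-1}$, Lemma 2(d) gives

$$\|U-\bar W\|_\Sigma^2\le(1-3\eta)^{-2}\eta^2V(Z)\le\eta V(Z).$$

The second call has $T\ge(1+\eta)\beta$. Applying Lemma 2(d) to it proves the bound on $G$.

**Splitting the output.** We have

$$\hat W=\sum_l\tau_l(C_l''+C_l'R),\qquad R=P(Z')^{-1}(I-P(Z'')),\qquad\|R\|\le5\eta.$$

For $0\le h\le J$, call the sum over $l\le h$ the head and the remaining sum the tail.

Every block except possibly the last has $r_l>\eta N_{l-1}$. Therefore $\sum_{l\le h}N_{l-1}\le2N_h/\eta$. Using also $h\le N_h$ and Lemma 2(c),

$$\mathrm{rank}(\text{head})\le\Big[(1+2\eta)\big((1+\eta)\beta+2\eta^{-2}\big)+2+20\eta^{-2}\Big]N_h.\tag{8}$$

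Next we bound the tail. Let $\bar s_j=\tau_l$ for $j$ in block $l$, and $\bar s_j=0$ for $j>m$. Let $Y\in\mathbb R^{d\times m}$ be a partial isometry of rank at most $t$. Positivity of $Z''_l$ gives

$$\langle Y,C_l''\rangle\le\alpha_l:=\tfrac12\big(\langle Y^TY,P_l''\rangle+\langle YY^T,Q_l''\rangle\big).$$

By Lemma 2(b), $0\le\alpha_l\le(1+3\eta)r_l$. By Lemma 2(a), $\sum_l\alpha_l\le(1+3\eta)t$. The caps are non-increasing, so

$$\sum_{l>h}\tau_l\alpha_l\le(1+3\eta)\sum_{j=1}^t\bar s_{N_h+j}.$$

Maximizing over $Y$ bounds the sum of the $t$ largest singular values of $\sum_{l>h}\tau_lC''_l$. The same bound holds for $Z'$. Consequently,

$$\sum_{j=1}^t\sigma_j(\text{tail})\le(1+3\eta)(1+5\eta)\sum_{j=1}^t\bar s_{N_h+j}.\tag{9}$$

**Choosing the split.** For an integer $0\le r\le m$, let $\bar r$ be the first endpoint $N_l\ge r$. Then $\bar r\le r+\lfloor\eta r\rfloor$. Given $k$, put $k'=\min\{m,k+\lfloor2\eta k\rfloor\}$ and choose $N_h=\overline{k'}$. Thus $N_h\le(1+\eta)(1+2\eta)k$. We claim that

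$$\sum_{j=1}^t\bar s_{N_h+j}\le(1+2\eta)\sum_{j=1}^ts_{k+j}.\tag{10}$$

Both sides are linear in $s$, so it suffices to consider $s_j=\mathbb I(j\le r)$. For this profile, it is enough to show that $(\bar r-N_h)_+\le(1+2\eta)(r-k)_+$.

- If $r\le k$ or $k'=m$, the left side is zero.
- Otherwise, if $r\le2k$, then $\lfloor\eta r\rfloor\le\lfloor2\eta k\rfloor$, so $\bar r-N_h\le r-k$.
- If $r>2k$, then $\bar r-N_h\le r-k+\eta r\le(1+2\eta)(r-k)$.

This proves (10). With $\eta=\delta/20$, the right side of (8) is at most $Dk$. The product of the factors in (9) and (10) is at most $e^{10\eta}\le1+\delta$. Weyl's inequality gives $\sigma_{\lfloor Dk\rfloor+j}(\hat W)\le\sigma_j(\text{tail})$, and (3) follows. ∎

### Proof of Theorem 1

Let $W^*$ solve (2). Take an orthonormal basis $u_1,\dots,u_m$ of right singular vectors, ordered by decreasing singular value. For $j$ in block $l$, set $z_j=(u_j,\ W^*u_j/\tau_l)$, with second component zero if $\tau_l=0$. Let $Z_l^*$ be the sum of $z_jz_j^T$ over that block.

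The second components are mutually orthogonal and have norm at most one, so $Z^*\in\mathcal K$. Moreover, $W(Z^*)=W^*$ and $V(Z^*)=0$. The value of (4) is therefore at most $\mathrm{OPT}(s)$. Apply Lemma 3 to an $\varepsilon$-optimal solution, with $G=L$ and $\beta=\kappa$.

For the running time, the positivity argument used for (9) gives $\|W(Z)\|\le s_1$ on $\mathcal K$. Hence the objective of (4) varies by at most $O(mB_{s_1})$ on $\mathcal K$, and the ellipsoid method has the stated complexity. ∎

### Proof of Theorem 2

Use Theorem 1 with parameters $\delta/3$ and $\varepsilon/2$. We may assume $B_M>0$. Consider the grid consisting of $0$ and all values $M(1+\delta/3)^{-i}$, $i\ge0$, that are at least $\sigma_{\min}=M\varepsilon/(2\sqrt mB_M)$.

Run the algorithm for every non-increasing sequence of $J$ caps from this grid. If the grid has $b$ points, there are at most $2^{J+b}$ such sequences. This is $(2m+mB_M/\varepsilon)^{O(1/\delta)}$.

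Given $W$, set its singular values below $\sigma_{\min}$ to zero. This increases the loss by at most $\varepsilon/2$. Round the other singular values up to the grid, obtaining a profile with $s_j\le(1+\delta/3)\sigma_j(W)$. Its caps are among those tried. The corresponding output has the required properties, since $(1+\delta/3)^2\le1+\delta$ and $9\cdot11000\le C_0$. Lemma 1(iii) gives (6). ∎

### Proof of Theorem 3

Given $Z\in\mathcal K$, put $\bar W=W(Z)$ and $G(X)=\langle\nabla L(X),X-\bar W\rangle$. Let $\mathcal H$ be the quadratic part of $L$, so that $G$ has quadratic part $2\mathcal H$. For rank-one $\Xi$,

$$\mathbb E\,\mathcal H(\Xi-\mathbb E\Xi)\le\mathbb E\,\mathcal H(\Xi)\le\kappa\,\mathbb E\|\Xi\|_\Sigma^2.$$

Thus $G$ is $2\kappa$-smooth. By Lemma 3, $\hat W=\text{Round}(Z,G,2\kappa)$ is $(D,\delta)$-dominated by $s$ and has $G(\hat W)\le V(Z)$. In particular, its rank is at most $Dr$.

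Define an affine function on $\mathcal K$ by

$$\ell(Y)=L(\hat W)+\langle\nabla L(\hat W),W(Y)-\hat W\rangle+S(Y)-2\langle\hat W,W(Y)\rangle_\Sigma+\|\hat W\|_\Sigma^2.$$

At the given point,

$$\ell(Z)=L(\hat W)-G(\hat W)+V(Z)+\|\hat W-\bar W\|_\Sigma^2\ge L(\hat W).$$

At the point $Z^*$ from the proof of Theorem 1, the last three terms sum to $\|W^*-\hat W\|_\Sigma^2$. Since $\mathrm{rank}(W^*-\hat W)\le(D+1)r$, the restricted lower bound gives $\ell(Z^*)\le\mathrm{OPT}(s)$.

Run the ellipsoid method. At an infeasible center, cut with a constraint of $\mathcal K$. At a feasible center $Z$, record $\hat W$ and keep the half-space $\{Y:\ell(Y)\le\ell(Z)\}$. If $\ell$ is constant, then $L(\hat W)\le\mathrm{OPT}(s)$ and we stop.

Since $\|\hat W\|\le2s_1$, each $\ell$ varies on $\mathcal K$ by at most some $B'=O(mB_{s_1})$. Suppose all recorded losses exceed $\mathrm{OPT}(s)+\varepsilon$. Then no cut removes any point of

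$$Z^*+\min\{1,\varepsilon/B'\}(\mathcal K-Z^*).$$

This contradicts the decrease in volume after polynomially many steps. Return the best recorded matrix. ∎

### Proof of Theorem 4

We use three published results.

**(A) Unique games** (Bhangale and Khot 2019). For every $\zeta>0$ there is a $K$ for which the following problem is NP-hard. The input is a bipartite graph $(A,B,E)$, regular on the side $A$, with a bijection between the label sets $[K]$ on each edge. In the YES case, some labeling satisfies all edges at a third or more of the vertices of $A$. In the NO case, every labeling satisfies at most a $\zeta$ fraction of the edges.

**(B) Invariance** (Mossel, O'Donnell, and Oleszkiewicz 2010). Fix a degree bound $k_0$, two biases in $(0,1)$, and a smooth compactly supported $\Psi$. Let $Q$ be a multilinear polynomial of degree at most $k_0$, with squared coefficients summing to at most one and all influences at most $\gamma$. Evaluate $Q$ on independent standardized bits of either bias. The two values of $\mathbb E\Psi(Q)$ differ by an amount that tends to zero with $\gamma$, uniformly in the number of variables.

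**(C) Reverse hypercontractivity** (Mossel, Oleszkiewicz, and Sen 2013). On a finite product probability space, let $T_\vartheta$ resample each coordinate with probability $1-\vartheta$. For $\vartheta\le1/4$ and $\phi\ge0$, we have $\mathbb E[1/T_\vartheta\phi]\le(\mathbb E\sqrt\phi)^{-2}$.

**Normalization.** Let $q=\lfloor\kappa\rfloor-1$, so that $q+1\le\kappa\le2q$. Measure $W$ in a rational unit between $\sigma_0/(2\kappa)$ and $\sigma_0/\kappa$. Measure the objective in a rational unit between $f(\sigma_0/\kappa)/4$ and $f(\sigma_0/\kappa)/2$.

In these units, concavity gives $f(\sigma)\ge f_0(\sigma):=\min(\sigma,1)$. Competitors of norm at most $q$ are allowed, and they pay at most $8cq$ per unit of rank. The additive error is a constant.

**Construction.** Take an instance of (A). Let $\nu$ be a large perfect square and $H$ a large integer, both constant. The features are the elements of $E\times[q]^K\times[H]$. A feature $(e,y,h)$ belongs to the endpoint of $e$ in $B$.

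Choose a uniform $a\in A$. Given $a$, draw $q$ independent *bundles*, each as follows.

1. Draw $x\in\{0,1\}^K$ with independent bits of mean $1/(16q)$.
2. Draw $\nu$ features independently given $(a,x)$. For each, choose a uniform edge $(a,b)$ and draw $y\in[q]^K$ coordinatewise. If $x_j=1$, set $y_j=1$. Otherwise use the law that makes $y_j$ marginally uniform. Permute $y$ by the bijection on the edge, and complete the feature with a uniform edge at $b$ and a uniform $h\in[H]$.
3. Add the $\nu$ coordinate vectors with independent random signs, and divide by $\sqrt\nu$.

Call the resulting vectors $v_1,\dots,v_q$. Each drawn feature is marginally uniform, so $\mathbb Ev_jv_j^T=I/d$. Discard the outcomes with a repeated feature, which have probability at most $(q\nu)^2/H$.

For a remaining outcome $i$ of probability $p_i$, the matrix $O_i=[v_1,\dots,v_q]$ has orthonormal columns. Put

$$g_i=O_i\mathbf 1,\qquad\Sigma_i=I-\Big(1-\frac1q\Big)O_iO_i^T+\frac1qg_ig_i^T,\qquad\theta_i^2=\frac{p_id}{16q}.$$

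The eigenvalues of $\Sigma_i$ lie in $[1/q,1+1/q]$. We create one task per outcome so that

$$L(W)-L(0)=\sum_i\big(w_i^T\Sigma_iw_i-2\theta_ig_i^Tw_i\big).$$

Condition (1) then holds with $\Sigma=I/q$, and there are polynomially many tasks.

The data can be made rational. A positive rational $u/v=uv/v^2$ is a sum of $O(\log 2uv)$ rational squares, by binary expansion, as in Lin, Mirrokni, and Woodruff (2026). Use this to split each task into copies with rational $\theta_i$, and to turn an $LDL^T$ factorization of $\Sigma_i$ into a rational Gram factorization. Pad with zero rows to a common size $n$ with $mn$ a square. Scaling gives $X_i^TX_i=mn\Sigma_i$, and we set $y_i=\theta_iX_i\Sigma_i^{-1}g_i$.

**The YES case.** Let $\mathcal S$ contain the features $(e,y,h)$ for which $y$ equals $1$ at the label of their vertex. Then $|\mathcal S|=d/q$. Call a task good if one of its bundles lies inside $\mathcal S$.

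Suppose all edges at $a$ are satisfied. A bundle then lies inside $\mathcal S$ whenever its $x$ equals $1$ at the label of $a$. For large $H$, the good tasks therefore have total probability at least

$$\tfrac13(1-e^{-1/16})-(q\nu)^2/H\ge1/60.$$

For a good task, set $w_i=q\theta_iv_j/2$, using such a bundle. Set the other columns to zero. Since $v_j^T\Sigma_iv_j=2/q$ and $g_i^Tv_j=1$, each good task lowers the loss by $q\theta_i^2/2$. Also $\mathrm{rank}\,W\le d/q$, and

$$WW^T\preceq\frac{q^2}4\cdot\frac d{16q}\,\mathbb E\sum_jv_jv_j^T=\frac{q^2}{64}I.$$

Hence $W$ is an allowed competitor, with objective at most

$$L(0)-d/1920+8cd\le L(0)-d/2500.\tag{11}$$

**The NO case.** Given any $W$, let $\Pi$ have the left singular vectors of $W$ as eigenvectors, with eigenvalues $\min(2\sigma_j(W),1)$. Checking each singular value gives

$$\|W\|_F^2+\Omega_{f_0}(W)\ge\sum_iw_i^T\Pi^+w_i+\tfrac14\mathrm{tr}\,\Pi,$$

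where $\Pi^+$ is the pseudoinverse. Define

$$\psi(t)=\frac t{q-(q-1)t},\qquad S_i=\mathbf 1^T\psi(O_i^T\Pi O_i)\mathbf 1.$$

Write $w_i=\Pi^{1/2}z$ with $z$ in the range of $\Pi$. Cauchy–Schwarz for the positive definite form $I-(1-1/q)\Pi^{1/2}O_iO_i^T\Pi^{1/2}$ yields

$$(g_i^Tw_i)^2\le qS_i\Big(w_i^T\Pi^+w_i-\big(1-\tfrac1q\big)\|O_i^Tw_i\|_2^2\Big).$$

Minimizing over the scalar $g_i^Tw_i$ shows that task $i$ contributes at least $-q\theta_i^2S_i/(1+S_i)$. Thus

$$L(W)+\Omega_{f_0}(W)\ge L(0)+\tfrac14\mathrm{tr}\,\Pi-\frac d{16}\,\mathbb E\min(1,S),\tag{12}$$

where $S=0$ on discarded outcomes. We now bound the expectation, with errors uniform in $\Pi$.

First, we remove the off-diagonal entries. Every row of $\Pi$ has norm at most one. Each drawn feature has its own uniform index in $[H]$, so two different draws $z,z'$ satisfy $\mathbb E\Pi_{zz'}^2\le1/H$. By the resolvent identity, $\psi$ is Lipschitz on matrices between $0$ and $I$, with a constant depending on $q$. Therefore

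$$\mathbb E\Big|S-\sum_{j=1}^q\psi(\pi_j)\Big|=O_{q,\nu}(H^{-1/2}),$$

where $\pi_j$ is the average of $\Pi_{zz}$ over bundle $j$.

Second, we pass to functions of bits. Let $\varphi_b$ be the average of $\Pi_{zz}$ over the features at $b$, as a function of the bits $\mathbb I(y_j=1)$. Let $\varphi_a$ be the average of the permuted $\varphi_b$ over the edges at $a$. These functions take values in $[0,1]$. Their means $\rho_a=\mathbb E\varphi_a$ satisfy $\mathbb E_a\rho_a=\mathrm{tr}\,\Pi/d$.

Given $(a,x)$, the quantity $\pi_j$ averages $\nu$ independent variables in $[0,1]$ with mean $Q_a(x)=\mathbb E[\varphi_a\mid x]$. Replacing each $\pi_j$ by this mean costs $O_q(\nu^{-1/2})$.

Third, we apply invariance. The bits $x_j$ and $\mathbb I(y_j=1)$ have correlation $\vartheta$, where $\vartheta^2=(q-1)/(16q-1)\le1/16$. Hence $Q_a$ and $T_\vartheta\varphi_a$ are the same multilinear polynomial in their respective standardized bits.

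Call $a$ *regular* if all influences of the part of $\varphi_a$ of degree at most $k_0$ are at most $\gamma$. Extend $\psi$ from $[0,1]$ to a smooth compactly supported function. Truncating the polynomial at degree $k_0$ costs $O_q(4^{-k_0})$. For regular $a$, result (B) then shows that $q\,\mathbb E\psi(Q_a)$ is arbitrarily close to $q\,\mathbb E\psi(T_\vartheta\varphi_a)$, once $k_0$ is large and $\gamma$ is small.

Since $q\psi(t)\le1/(1-t)-1$, result (C) applied to $1-\varphi_a$ gives

$$q\,\mathbb E\psi(T_\vartheta\varphi_a)\le\big(\mathbb E\sqrt{1-\varphi_a}\big)^{-2}-1\le(1-\rho_a)^{-2}-1.$$

The minimum of the right side and $1$ is at most $4\rho_a$.

Finally, few vertices are irregular. Label each irregular $a$ by a coordinate of low-degree influence above $\gamma$. Label each $b$ by a random coordinate of low-degree influence at least $\gamma/2$, if it has one. There are at most $2k_0/\gamma$ such coordinates.

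By convexity of influences, the matching label is among these candidates on at least a $\gamma/2$ fraction of the edges at an irregular $a$. In the NO case, the fraction of irregular vertices is therefore at most $4k_0\zeta/\gamma^2$.

Choose $\nu,k_0,\gamma,\zeta,H$ in this order so that all errors total at most $10^{-3}$. Jensen's inequality conditional on $a$ gives

$$\mathbb E\min(1,S)\le4\,\mathrm{tr}\,\Pi/d+10^{-3}.$$

By (12), every $W$ satisfies

$$L(W)+\Omega_{f_0}(W)\ge L(0)-d/16000.\tag{13}$$

For large $H$, the gap between (11) and (13) exceeds twice the allowed additive error. Since $f_0\le f$, evaluating $L(\hat W)+\Omega_{f_0}(\hat W)$ to sufficient constant accuracy distinguishes the two cases of (A). ∎
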